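# Finite Codimensional Controllability of Wave Equations with Potentials Singular at the Boundary: the Critical Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lü and Zhang showed that the geometric control condition implies finite codimensional exact controllability for Dirichlet wave equations with bounded potentials. We determine the critical rate at which the potential may blow up at the boundary. Let $d$ be the distance to the boundary of a smooth bounded domain in $\mathbb R^n$, $n\ge2$, and let $\mu$ be positive and nonincreasing. Under the geometric control condition, the equation is well posed in the energy space and finite codimensional exactly controllable for all time dependent potentials with $|a|\le\mu(d)$ if and only if $\int_0^1r^2\mu(r)^2dr<\infty$. When the integral diverges, well-posedness itself fails. For time independent potentials, well-posedness persists up to $o(d^{-2})$, but controllability does not. If $\mu(r)\ne O(r^{-3/2})$, we construct such a potential, with $0\le a\le\mu(d)$, for which finite codimensional exact controllability fails at every time whenever the control region stays away from a prescribed boundary point having a positive principal curvature. Time independent potentials of size $O(d^{-3/2})$ preserve this controllability under the geometric control condition if the constant is small, and in large time under the multiplier condition for any constant.

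**Key Words.** Finite codimensional controllability, wave equation, singular potential, geometric control condition, whispering gallery wave.

**AMS subject classifications.** 93B05, 93B07, 35L05, 35Q93.

## 1 Introduction

The states reachable from rest by a finite dimensional linear system form a closed subspace of finite codimension. In infinite dimensions both properties may fail. They matter in optimal control, since they provide nontrivial multipliers in the maximum principle for problems with fixed endpoints (see [11]). Liu, Lü and Zhang [15] call a system with these two properties *finite codimensional exactly controllable*, and characterize such systems by a Gårding type inequality.

Their principal example is the wave equation
$$
\begin{cases}
y_{tt}-\Delta y+a(x,t)y=\chi_\omega u&\text{in }Q=\Omega\times(0,T),\\
y=0&\text{on }\Sigma=\partial\Omega\times(0,T),\\
(y(0),y_t(0))\in H^1_0(\Omega)\times L^2(\Omega).
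\end{cases}\tag{1.1}
$$
By [15, Proposition 6.2], the geometric control condition of [2] makes (1.1) finite codimensional exactly controllable for every $a\in L^\infty(Q)$. The conclusion cannot be strengthened to exact controllability, as was recently shown in [7, 12]. Here we ask how far the hypothesis on $a$ can be weakened.

The earlier work on unbounded potentials known to us is of two kinds:

1) Potentials in Lebesgue classes such as $L^\infty(0,T;L^p(\Omega))$, $p\ge n$, are treated by Carleman estimates (e.g., [5]).

2) Inverse square potentials of a prescribed form are treated in [4, 19] for point singularities, and in [6, 9, 20] for singularities along the boundary.

We consider potentials restricted only in size, by a function of $d(x)=\operatorname{dist}(x,\partial\Omega)$. For $|a|\le Cd^{-\sigma}$, Hardy's inequality extends the argument of [15] to $\sigma<1$. For time independent $a$, it also shows that the potential is a compact perturbation of the Dirichlet form as long as $\sigma<2$. The critical exponent for controllability turns out to be neither $1$ nor $2$, but $3/2$. For $n\ge2$ and positive nonincreasing $\mu$, we prove the following.

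- Under the geometric control condition, (1.1) is well posed and finite codimensional exactly controllable for all $|a(x,t)|\le\mu(d)$ if and only if $\int_0^1r^2\mu(r)^2dr<\infty$. Otherwise well-posedness fails (Theorem 3.1).
- Time independent potentials $a=O(d^{-3/2})$ preserve this controllability under the geometric control condition if the constant is small (Theorem 4.1). Under the multiplier condition they preserve it in large time for any constant (Theorem 4.2).
- If $\mu(r)\ne O(r^{-3/2})$, some time independent potential $0\le a\le\mu(d)$ gives a well-posed system for which this controllability fails at every time, provided that $\overline\omega$ omits a prescribed boundary point with a positive principal curvature (Theorem 5.1).

The exponent comes from whispering gallery waves. At frequency $\lambda$ these live at distance $\lambda^{-2/3}$ from a convex part of the boundary, where $d^{-3/2}$ has size $\lambda$. A potential much larger than $\lambda$, oscillating at frequency $2\lambda$ along the boundary, can turn such a wave back.

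Several ingredients are classical. The gallery ansatz is that of [1]. Trapping by resonant oscillations goes back to von Neumann and Wigner [17], and was used by Castro and Zuazua [3] to disprove observability for Hölder continuous densities. Lemma 2.1 is an evolution version of an estimate of Hassell and Tao [8] for eigenfunctions, and the second bound in the proof of Lemma 4.2 is related to Tataru's trace estimates [18]. Theorem 4.1 uses Kato's idea of smooth perturbations [10].

Section 2 fixes the notation and gives two estimates near the boundary. Section 3 deals with time dependent potentials, and Section 4 with time independent potentials of critical size. Section 5 contains the counterexample. The gallery waves are constructed in the Appendix.

## 2 Notation and preliminary results

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary and outer normal $\nu$, and let $\omega\subset\Omega$ be open and nonempty. Denote by $\Gamma_+$ the set of boundary points at which at least one principal curvature is positive, with the convention that a ball has positive curvatures. This set is open in $\partial\Omega$. It is nonempty, since it contains the points farthest from the origin.

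Throughout, $\mu:(0,\infty)\to(0,\infty)$ is nonincreasing. Potentials are real, measurable, and bounded on $\{d\ge r\}$ for each $r>0$. We write $\|\cdot\|$ and $\|\cdot\|_Q$ for the norms of $L^2(\Omega)$ and $L^2(Q)$, and $A$ for $-\Delta$ with the Dirichlet condition. Put $Y=H_0^1(\Omega)\times L^2(\Omega)$ and $Y'=L^2(\Omega)\times H^{-1}(\Omega)$. A *finite energy solution* is a distributional solution in $C([0,T];H_0^1(\Omega))\cap C^1([0,T];L^2(\Omega))$.

**Definition 2.1.** The system (1.1) is *well posed* if, for all initial data in $Y$ and $u\in L^2(Q)$, it has a unique finite energy solution, which depends continuously on them. It is *finite codimensional exactly controllable* at time $T$ if, moreover, the input map $u\mapsto(y(T),y_t(T))$, with zero initial data, has closed range of finite codimension in $Y$.

We use two geometric hypotheses.

**(G)** The system (1.1) with $a=0$ is exactly controllable at time $T$.

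**(M)** There are $x_*\in\mathbb R^n$ and an open neighborhood $\mathcal O$ of $\Gamma_*=\overline{\{x\in\partial\Omega:(x-x_*)\cdot\nu>0\}}$ such that $\mathcal O\cap\Omega\subset\omega$.

The geometric control condition of [2] implies (G), and we use nothing else about it. The multiplier condition (M) implies (G) for large $T$ (see [13]).

Recall Hardy's inequality $\|v/d\|\le C\|\nabla v\|$ on $H_0^1(\Omega)$. If $|a|\le Cd^{-2}$, it shows that $a$ maps $H_0^1$ into $H^{-1}$. Finite energy solutions $y,\phi$ with potential $a$ and sources $f,g\in L^2(0,T;H^{-1})$ then satisfy
$$
B(y,\phi)\Big|_0^T=\int_0^T\big(\langle f,\phi\rangle-\langle g,y\rangle\big)dt,\qquad B(y,\phi)=\int_\Omega(y_t\phi-y\phi_t)\,dx.\tag{2.1}
$$
If $a=a(x)$ and $d^2a\to0$ as $d\to0$, then $a$ is infinitesimally form bounded with respect to $A$. Hence $A+a$ is self-adjoint, with form domain $H^1_0(\Omega)$ and compact resolvent, and (1.1) is well posed.

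A compact perturbation of a surjective operator between Hilbert spaces has closed range of finite codimension. As in [15], adding a bounded function to any of the well-posed potentials below perturbs the input map compactly, because $u\mapsto y$ is compact into $L^2(Q)$.

For $f\in L^2(Q)$, let $Sf$ be the solution of $y_{tt}-\Delta y=f$ with zero initial and boundary data, and let $Lf\in Y$ be its final state. The operator $S$ is compact on $L^2(Q)$, and $\partial_\nu S:L^2(Q)\to L^2(\Sigma)$ is bounded (see [13]).

**Lemma 2.1.** *Let $y$ be a finite energy solution of $y_{tt}-\Delta y=f$, and put $\mathcal E=\|(y(0),y_t(0))\|_Y+\|f\|_{L^1(0,T;L^2)}$. Then*
$$
\int_0^T\!\!\int_{d<h}|y|^2dxdt\le Ch^3\mathcal E^2,\qquad\forall\,h>0.\tag{2.2}
$$

**Proof.** Only small $h$ needs a proof, and by density we may assume that $y$ is real and in $H^2(Q)$. After multiplication by a fixed cutoff, which changes $\mathcal E$ by at most a constant factor, $y$ is supported in a collar where $r=d(x)$ is smooth.

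Put $m(r)=1-e^{-r/h}$ and $X=m(d)\nabla d$. Multiply the equation by $\mathcal My=2X\cdot\nabla y+m'(d)y$. Since $X$ and $y$ vanish on $\partial\Omega$, integration by parts gives
$$
\begin{aligned}
\int_Q\Big(2m'y_r^2-\frac12m'''y^2\Big)={}&\int_Qf\,\mathcal My-\Big[\int_\Omega y_t\,\mathcal My\Big]_0^T+\frac12\int_Qm''(\Delta d)y^2\\
&-\int_Qm\Big((\Delta d)(y_t^2-|\nabla y|^2)+2\nabla^2d(\nabla y,\nabla y)\Big).
\end{aligned}
$$
The functions $r^km^{(k)}$, $0\le k\le3$, are bounded uniformly in $h$. By Hardy's inequality and the energy estimate, the right side is $O(\mathcal E^2)$. For the same reason, replacing $dx=(1+O(r))\,dr\,dS$ by $dr\,dS$ on the left costs $O(\mathcal E^2)$.

With $v=e^{-r/(2h)}y$, we have
$$
2m'y_r^2-\tfrac12m'''y^2=2h^{-1}v_r^2+h^{-2}(v^2)_r.
$$
The last term integrates to zero, so $\int v_r^2\,dr\,dS\,dt\le Ch\mathcal E^2$. Since $v=0$ at $r=0$, we have $\int_0^hy^2dr\le eh^2\int_0^hv_r^2dr$, and (2.2) follows. ∎

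For $j\in\mathbb Z$, set $r_j=2^{-j}$, $D_j=\{x\in\Omega:r_j/2<d\le r_j\}$ and $Q_j=D_j\times(0,T)$. Summing (2.2) over these layers gives
$$
\|ay\|_Q\le C[a]\,\mathcal E,\qquad\text{where }[a]^2=\sum_jr_j^3\|a\|^2_{L^\infty(Q_j)}.\tag{2.3}
$$

The next lemma provides a free wave filling each layer. It is proved in the Appendix.

**Lemma 2.2.** *For every small $\tau>0$, there exist a bounded function $\gamma\ge0$ on $\Sigma$, with positive integral and vanishing for $t>\tau$, and complex solutions $\phi_j$ of the free Dirichlet wave equation, with data bounded in $Y'$, such that*
$$
\liminf_{j\to\infty}r_j^{-3/2}\int_{Q_j}|y||\phi_j|\,dxdt\ge\int_\Sigma\gamma|\partial_\nu y|\,dSdt
$$
*for every $y\in C^\infty(\overline Q)$ vanishing on $\Sigma$.*

## 3 Time dependent potentials

**Theorem 3.1.** *Assume (G). The following assertions are equivalent.*

**(1)** *For every potential with $|a(x,t)|\le\mu(d(x))$, the system (1.1) is well posed and finite codimensional exactly controllable at time $T$.*

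**(2)** *$\int_0^1r^2\mu(r)^2dr<\infty$.*

*If (2) fails, there are $a\in C^\infty(Q)$ with $|a|\le\mu(d)$ and smooth initial data in $Y$ for which (1.1), with $u=0$, has no finite energy solution.*

**Proof.** By monotonicity, (2) is equivalent to $\sum_{j\ge0}r_j^3\mu(r_j)^2<\infty$.

**Step 1.** Suppose that (2) holds, so that $[a]<\infty$. The operator $aS$ is bounded on $L^2(Q)$ and causal. If $f$ is supported in a time interval of length $\tau$, then (2.3) gives $\|aSf\|_Q\le C[a]\tau^{1/2}\|f\|_Q$. Split $(0,T)$ into intervals for which this constant is at most $1/2$. Then $I+aS$ is block triangular with invertible diagonal blocks. Therefore
$$
I+aS\text{ is invertible, and its inverse is bounded in terms of }[a].\tag{3.1}
$$

If $y^0$ is the free solution with the given initial data, then
$$
y=y^0+S(I+aS)^{-1}(\chi_\omega u-ay^0)
$$
is a finite energy solution of (1.1), depending continuously on the data. The same construction solves the backward problem with any source in $L^2(Q)$. Since $|a|\le Cd^{-3/2}$, uniqueness follows from (2.1).

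By (2.3), $aS$ is the norm limit of the compact operators $a1_{\{d>r_j\}}S$. Hence the input map $L(I+aS)^{-1}\chi_\omega$ is a compact perturbation of $L\chi_\omega$, which is surjective by (G). This proves (1).

**Step 2.** From now on, suppose that (2) fails. Let $y_0$ be the free solution with zero initial velocity whose initial position is a multiple of the first eigenfunction of $A$. By Hopf's lemma, we can choose $\tau$ in Lemma 2.2, and then the multiple, so that $\int_\Sigma\gamma\,\partial_\nu y_0>1$.

Consider any real $y\in C^\infty(\overline Q)$ vanishing on $\Sigma$ with $\int_\Sigma\gamma\,\partial_\nu y>1$. Put $N=\max\{1,\|\partial_\nu y\|_{L^2(\Sigma)}\}$, and let $0<\delta\le1$. We claim that, for every large $J$, there is $b\in C_c^\infty(Q)$, supported in $\{d\le r_J\}$, such that
$$
|b|\le\min\{\mu(d),d^{-3/2}\},\quad[b]\le\delta,\quad\|by\|_Q\le\delta N,\quad\|L(by)\|_Y\ge c_0\delta.\tag{3.2}
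$$
Here $c_0>0$ is independent of $y$, $\delta$ and $J$.

Since the series diverges, there are finitely many numbers $0\le\epsilon_j\le r_j^{3/2}\mu(r_j)$, $j\ge J$, with $\sum\epsilon_j^2=\delta^2$. Let $m=\epsilon_jr_j^{-3/2}$ on the corresponding $Q_j$, and $m=0$ elsewhere. Every $b$ with $|b|\le m$ satisfies the first two bounds in (3.2). It satisfies the third for large $J$, because
$$
r_j^{-3}\int_{Q_j}y^2\to\frac7{24}\|\partial_\nu y\|^2_{L^2(\Sigma)}.
$$

Let $\Lambda$ be the supremum of $\|L(by)\|_Y$ over real $b\in C_c^\infty(Q)$ with $|b|\le m$. By duality, every complex free solution $\phi$ satisfies
$$
\int_Qm|y||\phi|\le2\Lambda\,\|(\phi(T),\phi_t(T))\|_{Y'}.
$$
Apply this to $\phi=\sum\pm\epsilon_j\phi_j$ and average over all signs. The average of $|\phi|$ is at least $\epsilon_j|\phi_j|$ for each $j$, and the average of the norm is at most $C\delta$. Thus, for large $J$, Lemma 2.2 gives
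$$
\delta^2\le\sum_j\epsilon_j^2r_j^{-3/2}\int_{Q_j}|y||\phi_j|\le C\Lambda\delta.
$$
This proves the claim.

**Step 3.** We construct potentials $a_k\in C_c^\infty(Q)$, starting from $a_0=0$. Let $y_k\in C^\infty(\overline Q)$ be the uncontrolled solution with potential $a_k$ and the initial data of $y_0$. Put
$$
E_k=\|(y_k(T),\partial_ty_k(T))\|_Y,\qquad N_k=\max\{1,\|\partial_\nu y_k\|_{L^2(\Sigma)}\}.
$$
Assume that $\int_\Sigma\gamma\,\partial_\nu y_k>1$. Apply Step 2 to $y_k$ with $\delta=\eta/N_k$, where $\eta>0$ is a small constant independent of $k$. The solution with potential $a_k+b$ is $y_k+Sf$, where
$$
f+(a_k+b)Sf=-by_k.
$$

Let $J\to\infty$. By (3.1), $f$ stays bounded in $L^2(Q)$. The function $(I+a_kS)f=-b(y_k+Sf)$ is then bounded and supported in $\{d\le r_J\}$, so it tends weakly to zero. Hence $f\rightharpoonup0$, and $a_kSf\to0$ strongly. By (2.3),
$$
\|f+by_k\|_Q\le C\delta\|f\|_Q+o(1),
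$$
with $C$ independent of $k$. Since $\|by_k\|_Q\le\eta$, for small $\eta$ we obtain
$$
\|f\|_Q\le2\eta+o(1),\qquad\|Lf\|_Y\ge(c_0-C\eta)\delta-o(1).
$$

Both $Lf$ and $\partial_\nu Sf$ tend weakly to zero. Fix $\eta$ small enough, take $J$ large, and set $a_{k+1}=a_k+b$. Then $b$ and $a_k$ have disjoint supports, and
$$
E_{k+1}^2\ge E_k^2+\frac{c_0^2\eta^2}{4N_k^2},\qquad N_{k+1}^2\le N_k^2+1,\qquad\int_\Sigma\gamma\,\partial_\nu y_{k+1}>1.
$$
Consequently $N_k^2\le N_0^2+k$, and $E_k\to\infty$.

**Step 4.** Once $a_k$ is constructed, choose a smooth uncontrolled solution $\psi_k$ with potential $a_k$, whose final data have norm one in $Y'$, such that $B(y_k,\psi_k)(T)\ge E_k/2$. At all later stages, also require that $r_J^{1/2}\|\nabla\psi_k\|_Q\le1$.

The limit $a=\lim a_k$ is smooth in $Q$ and satisfies $|a|\le\min\{\mu(d),d^{-3/2}\}$. Moreover,
$$
\|d^2(a-a_k)\|_{L^\infty(Q)}\|\nabla\psi_k\|_Q\le1.
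$$
Suppose that $y$ is an uncontrolled finite energy solution with potential $a$ and the initial data of $y_0$. By (2.1) and Hardy's inequality,
$$
\frac{E_k}2\le|B(y,\psi_k)(T)|+\Big|\int_Q(a-a_k)y\psi_k\Big|\le\|(y(T),y_t(T))\|_Y+C\|\nabla y\|_Q.
$$
This contradicts $E_k\to\infty$. ∎

**Remark 3.1.** Theorem 3.1 admits every potential with $|a|\le Cd^{-\sigma}$, $\sigma<3/2$, although such a potential need not be integrable. A majorant equal to $r^{-3/2}|\log r|^{-\beta}$ near zero is admitted exactly when $\beta>1/2$.

## 4 Time independent potentials of critical size

In this section $a=a(x)$, and $w$ denotes multiplication by $d^{-3/4}$. It maps $H_0^1$ into $L^2$, and $L^2$ into $H^{-1}$. We begin with a resolvent estimate.

**Lemma 4.1.** *Let $\lambda\in\mathbb R$, $K\ge1$ and $R=(A-(\lambda+iK)^2)^{-1}$. Then, in the operator norm of $L^2(\Omega)$,*
$$
\|1_{\{d<h\}}R\|\le Ch^{3/2}K^{-1/2},\qquad\|wRw\|\le CK^{-1/2},\tag{4.1}
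$$
*where $C$ depends only on $\Omega$.*

**Proof.** We have
$$
R=\int_0^\infty e^{i\lambda t-Kt}A^{-1/2}\sin(t\sqrt A)\,dt.
$$
Apply the Cauchy–Schwarz inequality and Lemma 2.1 on each interval $[k,k+1]$. By conservation of energy, summation over $k$ gives the first bound.

This bound also holds for $R^*$, which corresponds to $-\lambda$. Hence
$$
\|1_{D_j}wRw1_{D_k}\|\le CK^{-1/2}(r_jr_k)^{-3/4}\min\{r_j,r_k\}^{3/2}=CK^{-1/2}2^{-3|j-k|/4}.
$$
Schur's test gives the second bound. ∎

**Theorem 4.1.** *Assume (G). There is $\varepsilon=\varepsilon(\Omega,\omega,T)>0$ such that (1.1) is finite codimensional exactly controllable at time $T$ whenever $a=a(x)$ and $\limsup_{d\to0}d^{3/2}|a|<\varepsilon$.*

**Proof.** Subtracting a bounded function, we may assume that $|a|\le\varepsilon d^{-3/2}$ everywhere. It suffices to prove exact controllability in this case. Put $H=A+a$. For small $\varepsilon$, we have $A/2\le H\le2A$.

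**Step 1.** For small $\varepsilon$, (4.1) and the resolvent identity give $\|w(H-(k+i)^2)^{-1}w\|\le C$ for all integers $k\ge1$. Let $\Pi_k$ be the spectral projection of $\sqrt H$ on $(k-1,k]$. The function $\operatorname{Im}(x^2-(k+i)^2)^{-1}$ is positive, and is at least $c/k$ on this interval. Therefore $\|w\Pi_k\|^2\le Ck$.

Write
$$
e^{it\sqrt H}v=\sum_{m\ge0}\frac{(it)^m}{m!}\sum_{k\ge1}e^{ikt}(\sqrt H-k)^m\Pi_kv.
$$
Parseval's identity in $t$, applied for each $m$, yields
$$
\|we^{\pm it\sqrt H}v\|_Q\le C\|H^{1/4}v\|.\tag{4.2}
$$
The constant depends only on $\Omega$ and $T$, and the case $H=A$ is included.

**Step 2.** If $Av=x^2v$ and $Hv'=x'^2v'$ with $x,x'>0$, then $(x'-x)\langle v,v'\rangle=\langle av,v'\rangle/(x+x')$. It follows that
$$
\big\langle(e^{it\sqrt H}-e^{it\sqrt A})v,v'\big\rangle=i\int_0^\infty\!\!\int_0^t\big\langle ae^{(is-\sigma)\sqrt A}v,\;e^{(-i(t-s)-\sigma)\sqrt H}v'\big\rangle\,ds\,d\sigma.
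$$
This identity extends to finite sums of eigenfunctions. For $0\le t\le T$, (4.2) bounds its right side by
$$
C\varepsilon\int_0^\infty\|A^{1/4}e^{-\sigma\sqrt A}v\|\,\|H^{1/4}e^{-\sigma\sqrt H}v'\|\,d\sigma\le C\varepsilon\|v\|\|v'\|.
$$
Thus $\|e^{\pm it\sqrt H}-e^{\pm it\sqrt A}\|\le C\varepsilon$ on $[0,T]$.

By duality, (G) is equivalent to
$$
\|v_+\|+\|v_-\|\le C\big\|e^{it\sqrt A}v_++e^{-it\sqrt A}v_-\big\|_{L^2(\omega\times(0,T))},\qquad\forall\,v_\pm\in L^2(\Omega).
$$
For small $\varepsilon$, this inequality persists with $H$ in place of $A$. This gives exact controllability. ∎

To remove the smallness assumption, we need one more estimate.

**Lemma 4.2.** *For large $\lambda$, $1\le K\le\lambda^{1/3}$ and $v\in H^2(\Omega)\cap H^1_0(\Omega)$,*
$$
\|wv\|\le C\lambda^{1/2}K^{1/8}\Big(\|v\|+\frac{\|(A-\lambda^2)v\|}{K\lambda}\Big).\tag{4.3}
$$

**Proof.** Normalize the bracket to be $1$, and put $h_0=\lambda^{-2/3}$. Since $\|(A-(\lambda+iK)^2)v\|\le CK\lambda$, Lemma 4.1 gives
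$$
\int_{d<h}|v|^2\le CK(h/h_0)^3.
$$

For a second bound, let $\Delta_0$ be the Laplacian of $\partial\Omega$. In boundary normal coordinates, $\Delta-\partial_r^2-\Delta_0$ is the sum of a first order operator and a second order operator with coefficients $O(r)$. Elliptic regularity gives $\|v\|_{H^k}\le C\lambda^k$ for $k=1,2$. Therefore
$$
\|(\partial_r^2+\Delta_0+\lambda^2)v\|_{L^2(d<h_0)}\le C(K\lambda+h_0\lambda^2)\le Ch_0^{-2}.
$$

Uniformly in $E\in\mathbb R$, a function $g\in H^2(0,1)$ with $g(0)=0$ satisfies
$$
\sup_{(0,1/2)}|g|\le C\big(\|g\|_{L^2(0,1)}+\|g''+Eg\|_{L^2(0,1)}\big).
$$
Indeed, $g_1''+Eg_1=F$ has a solution with $g_1(0)=0$ and $\sup|g_1|\le\|F\|_{L^1}$. It is given by Duhamel's formula if $E\ge0$, and by the Dirichlet Green function if $E<0$. For $F=g''+Eg$, the difference $g-g_1$ is a multiple of $\sin(\sqrt E\,r)$, $r$ or $\sinh(\sqrt{-E}\,r)$, for which the bound is immediate.

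Rescale this inequality to $(0,h_0)$ and apply it to the coefficients of $v$ in an eigenbasis of $\Delta_0$. We obtain $\int_{d<h}|v|^2\le Ch/h_0$ for $h\le h_0/2$. With $\xi_j=r_j/h_0$, the two bounds give
$$
\|wv\|^2\le C\lambda\sum_j\xi_j^{-3/2}\min\{1,\xi_j,K\xi_j^3\}\le C\lambda K^{1/4}.\qquad∎
$$

**Theorem 4.2.** *Assume (M), and let $a=a(x)$ satisfy $|a|\le Md^{-3/2}$ for some $M>0$. Then (1.1) is finite codimensional exactly controllable at every sufficiently large time.*

**Proof.** After adding a constant to $a$ and enlarging $M$, we may assume that $H=A+a\ge1$. We prove exact controllability in this case.

We use the following frequency domain criterion (see [14, 16]). For self-adjoint $H\ge1$, the system $y_{tt}+Hy=\chi_\omega u$ is exactly controllable in $D(H^{1/2})\times L^2(\Omega)$ at some time if
$$
\lambda\|g\|\le C\big(\|(H-\lambda^2)g\|+\lambda\|g\|_{L^2(\omega)}\big),\qquad\forall\,g\in D(H),\ \lambda>0.\tag{4.4}
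$$

**Step 1.** We recall a Carleman estimate. Let $\psi=|x-x_*|^2/2$, let $s$ be large, and let $\lambda\ge s^3$. Write $P=e^{s\psi}(A-\lambda^2)e^{-s\psi}=P_1+P_2$, where
$$
P_1=-\Delta-\lambda^2-s^2|\nabla\psi|^2,\qquad P_2=2s\nabla\psi\cdot\nabla+sn.
$$
For $V\in H^2\cap H^1_0$, integration by parts gives
$$
2\operatorname{Re}\langle P_1V,P_2V\rangle=4s\|\nabla V\|^2+4s^3\|V\nabla\psi\|^2-2s\int_{\partial\Omega}\partial_\nu\psi\,|\partial_\nu V|^2dS.
$$
Also, $\lambda^2\|V\|^2\le\|\nabla V\|^2+\|P_1V\|\|V\|$. If $V$ vanishes near $\Gamma_*$, it follows that
$$
\|\nabla V\|+\lambda\|V\|\le Cs^{-1/2}\|PV\|.\tag{4.5}
$$
In particular, $\|(A-\lambda^2)V\|\le Cs^{1/2}\|PV\|$. Lemma 4.2 with $K=s$ now gives
$$
\|wV\|\le C\lambda^{-1/2}s^{-3/8}\|PV\|.\tag{4.6}
$$

**Step 2.** Choose smooth functions $\zeta,\zeta_1$ vanishing near $\Gamma_*$, with $1-\zeta\in C_c^\infty(\mathcal O)$ and $\zeta_1=1$ on $\operatorname{supp}\zeta$. For $g\in D(H)$, put
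$$
v=e^{s\psi}\zeta g,\qquad F=e^{s\psi}(H-\lambda^2)(\zeta g),\qquad N=\|wv\|.
$$
Then $Pv+av=F$. The term $av$ need not belong to $L^2$, so we remove it by means of
$$
q=(A-(\lambda+is)^2)^{-1}(av)\in H^1_0(\Omega).
$$

Lemma 4.1 gives $\|wq\|\le Cs^{-1/2}MN$, and hence $|\langle av,q\rangle|\le Cs^{-1/2}M^2N^2$. Pair the equation for $q$ with $q$. Its imaginary part, and then its real part, yield
$$
\|\nabla q\|+\lambda\|q\|\le C\lambda^{1/2}s^{-3/4}MN.\tag{4.7}
$$

Set $V=v+\zeta_1q$. Since $\zeta_1av=av$, the singular terms in $PV$ cancel, and
$$
\|PV\|\le\|F\|+Cs\big(\|\nabla q\|+\lambda\|q\|\big)\le\|F\|+C\lambda^{1/2}s^{1/4}MN.\tag{4.8}
$$
Thus $V\in H^2\cap H^1_0$, and $V$ vanishes near $\Gamma_*$. By (4.6),
$$
N\le\|wV\|+C\|wq\|\le C\lambda^{-1/2}\|F\|+Cs^{-1/8}MN.
$$
So far the constants are independent of $s$ and $\lambda$. Fix $s$ so large that the last term can be absorbed. Then (4.5), (4.7) and (4.8) give $\lambda\|v\|\le C\|F\|$.

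**Step 3.** Choose a real $\theta\in C_c^\infty(\mathcal O)$ equal to $1$ near $\operatorname{supp}(1-\zeta)$. Then $\|F\|\le C(\|(H-\lambda^2)g\|+\|\theta g\|_{H^1})$, and
$$
\|H^{1/2}(\theta g)\|^2=\lambda^2\|\theta g\|^2+\|g\nabla\theta\|^2+\operatorname{Re}\langle(H-\lambda^2)g,\theta^2g\rangle.
$$
The left side controls $\|\theta g\|_{H^1}^2$. This proves (4.4) for $\lambda\ge s^3$.

For $\lambda\le1/2$, (4.4) follows from $H\ge1$. If it failed on the remaining compact interval, compactness of the resolvent would give an eigenfunction of $H$ vanishing in $\omega$. Elliptic unique continuation excludes this, since $a$ is locally bounded and $\Omega$ is connected. ∎

## 5 A counterexample

We now show that every majorant which is not $O(r^{-3/2})$ allows waves to be trapped. The building block is the following lemma, proved in the Appendix.

**Lemma 5.1.** *Let $W$ be a neighborhood of a point of $\Gamma_+$, and let $\varepsilon>0$. There is a constant $C_0$ such that, for all large $\lambda$, one can find $a_\lambda\in C_c^\infty(W\cap\Omega)$ and a real $v_\lambda\in C^\infty(\overline\Omega)\cap H_0^1(\Omega)$, supported in $W$, with*
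$$
0\le a_\lambda\le C_0\lambda\,1_{\{d\le\lambda^{-2/3}\}},\qquad\|v_\lambda\|=1,\qquad\|(-\Delta+a_\lambda-\lambda^2)v_\lambda\|\le\varepsilon\lambda.
$$

**Theorem 5.1.** *Let $x_0\in\Gamma_+$, and assume that $\limsup_{r\to0}r^{3/2}\mu(r)=\infty$. There is a time independent potential $a\in C^\infty(\overline\Omega\setminus\{x_0\})$ with the following properties.*

**(1)** *$0\le a\le\mu(d)$, and $d^2a\to0$ as $d\to0$. In particular, (1.1) is well posed.*

**(2)** *If $x_0\notin\overline\omega$, then (1.1) is not finite codimensional exactly controllable at any time $T>0$.*

**Proof.** Choose disjoint balls $W_k$, centered on $\Gamma_+$ and shrinking to $x_0$. Let $C_k$ be the constant of Lemma 5.1 for $W_k$ and $\varepsilon=1/k$. By assumption, there are arbitrarily small $h_k$ such that
$$
h_k^{3/2}\mu(h_k)\ge C_k,\qquad C_kh_k^{1/2}\le1/k.
$$
Apply the lemma with $\lambda_k=h_k^{-3/2}$ to obtain $a_k$ and $v_k$, and put $a=\sum_ka_k$. On $\operatorname{supp}a_k$, we have $a_k\le\mu(h_k)\le\mu(d)$ and $d^2a_k\le1/k$. This proves (1) and the stated smoothness.

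Since the balls are disjoint, $g_k=(-\Delta+a-\lambda_k^2)v_k$ satisfies $\|g_k\|\le\lambda_k/k$. Let $y$ solve (1.1) with zero initial data. For large $k$, $v_k$ vanishes in $\omega$. Apply (2.1) with $\phi=v_k\cos\lambda_k(t-T)$ and integrate by parts in time:
$$
\langle y_t(T),v_k\rangle=-\int_Qyg_k\cos\lambda_k(t-T)=\frac1{\lambda_k}\int_Qy_tg_k\sin\lambda_k(t-T).
$$
Hence $|\langle y_t(T),v_k\rangle|\le Ck^{-1}\|u\|_Q$.

Suppose that the range of the input map is closed and of finite codimension. By the open mapping theorem, the orthogonal projections of $(0,v_k)\in Y$ on this range tend to zero. Their projections on its finite dimensional orthogonal complement also tend to zero, since $v_k\rightharpoonup0$. This contradicts $\|v_k\|=1$. ∎

Theorems 4.2 and 5.1 together give an exact criterion.

**Corollary 5.1.** *Assume that (M) holds and $\Gamma_+\not\subset\overline\omega$. The following assertions are equivalent.*

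**(1)** *For every $a=a(x)$ with $|a|\le\mu(d)$ and $d^2a\to0$ as $d\to0$, the system (1.1) is finite codimensional exactly controllable at some time.*

**(2)** *$\mu(r)=O(r^{-3/2})$ as $r\to0$.*

**Remark 5.1.** Such control regions exist in every $\Omega$. Given $x_0\in\Gamma_+$, take $x_*=x_0+\nu(x_0)$. Then $x_0\notin\Gamma_*$, so the complement in $\Omega$ of any sufficiently small closed ball about $x_0$ satisfies (M). For these regions (G) holds at large times, while Theorem 5.1 applies at all times.

**Remark 5.2.** The proof of [15, Theorem 3.1] uses only the boundedness of the input map. Hence, for a well-posed system, the controllability studied here is equivalent to the finite codimensionality of the set reached by controls with $\|u\|_Q\le1$. The thresholds above therefore also hold for the condition used in [15] to obtain nontrivial multipliers under fixed endpoint constraints.

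**Remark 5.3.** Two cases for time independent potentials are not settled here. One is $a=O(d^{-3/2})$ with a large constant, under (G) alone. The other is the optimal rate when $\Gamma_+\subset\overline\omega$.

## 6 Appendix

We prove Lemmas 2.2 and 5.1. Both rest on one computation.

Fix a point of $\Gamma_+$. Near it, choose geodesic parallel coordinates $z=(z_1,z')$ on $\partial\Omega$, centered at this point, such that $\partial_1$ is a direction of positive curvature. Thus $\partial_1$ is a unit vector and is the gradient of $z_1$ on $\partial\Omega$. Write $dS=\mathcal J(z)^2dz$. With $r=d(x)$, we have
$$
\Delta=\partial_r^2+(\Delta d)\partial_r+\Delta_r,\qquad|\nabla z_1|^2=1+\kappa(z)^3r+O(r^2),\qquad\Delta_0z_1=2\partial_1\mathcal J/\mathcal J.
$$
Here $\Delta_r$ is the Laplacian of $\{d=r\}$, and $\kappa^3>0$ is twice the normal curvature in the direction $\partial_1$.

Let $-\sigma_0$ be the largest zero of the Airy function. On $\rho>0$, consider the Dirichlet operator
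$$
\mathcal L=-\partial_\rho^2+\kappa^3\rho-\sigma_0\kappa^2.
$$
Its spectrum is discrete, and its kernel is spanned by $E(z,\rho)=c\,\kappa^{1/2}\operatorname{Ai}(\kappa\rho-\sigma_0)>0$, where $c$ is chosen so that $\int E^2d\rho=1$.

A *profile* is a smooth function $U(t,z,\rho)$, compactly supported in $z$, which decays rapidly as $\rho\to\infty$ together with all its derivatives. If a profile $F$ satisfies $\int FE\,d\rho=0$, then $\mathcal LU=F$ has a profile solution which vanishes at $\rho=0$ and has no larger support in $(t,z)$. This follows from the Fredholm alternative, since the substitution $\rho\mapsto\kappa\rho$ reduces $\mathcal L$ to a multiple of a fixed Airy operator.

Let $\zeta(r)$ be a cutoff to a thin collar, equal to $1$ near $r=0$, and set
$$
U^\lambda=\lambda^{1/3}\zeta(r)U(t,z,\lambda^{2/3}r).
$$
Then $\|U^\lambda\|^2\to\iint|U|^2dS\,d\rho$. Choose a real $\theta(z)$ with $2\partial_1\theta=-\sigma_0\kappa^2$. For a fixed $M\ge0$, put
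$$
\Theta=\lambda z_1+\lambda^{1/3}\theta(z)-2Mz_1,\qquad\mathcal TU=2\mathcal J^{-1}(\partial_t+\partial_1)(\mathcal JU).
$$
At $r=\lambda^{-2/3}\rho$,
$$
|\nabla\Theta|^2-\lambda^2=\lambda^{4/3}(\kappa^3\rho-\sigma_0\kappa^2)-4M\lambda+O\big(\lambda^{2/3}(1+\rho^2)\big).
$$
Consequently, for every profile $U$,
$$
(\partial_t^2-\Delta)\big(e^{i(\Theta-\lambda t)}U^\lambda\big)=e^{i(\Theta-\lambda t)}\big(\lambda^{4/3}\mathcal LU-\lambda(4M+i\mathcal T)U\big)^\lambda+O(\lambda^{2/3}).\tag{6.1}
$$
Here and below, remainders are measured in $L^2(\Omega)$, uniformly in $t$, and their constants may depend on $M$ and the profiles. Since $\int E\,\partial_1E\,d\rho=0$, a profile $U_0=\alpha(t,z)E/\mathcal J$ satisfies
$$
\mathcal LU_0=0,\qquad\int E\,\mathcal TU_0\,d\rho=2\mathcal J^{-1}(\partial_t+\partial_1)\alpha.\tag{6.2}
$$

**Proof of Lemma 2.2.** Take $M=0$ and $\alpha=\alpha_0(z_1-t,z')$, where $\alpha_0\ge0$ is a nonzero bump function. Let $\tau\le T$ be so small that the support stays in the chart for $0\le t\le\tau$. By (6.2), we can solve $\mathcal LU_1=i\mathcal TU_0$. By (6.1),
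$$
e^{i(\Theta-\lambda t)}(U_0+\lambda^{-1/3}U_1)^\lambda
$$
solves the free Dirichlet wave equation on $[0,\tau]$ with error $O(\lambda^{2/3})$. Its initial data have norm $O(\lambda)$ in $Y$.

Let $\Phi_\lambda$ be the exact solution with these data, and put $\phi=i\lambda^{-1}\partial_t\Phi_\lambda$. Then $\phi$ has bounded data in $Y'$. By the energy estimate,
$$
\phi=e^{i(\Theta-\lambda t)}U_0^\lambda+O(\lambda^{-1/3})\qquad\text{on }[0,\tau].
$$
Define $\phi_j$ by taking $\lambda=r_j^{-3/2}$, so that $D_j$ corresponds to $1/2<\rho\le1$. Since $|y|=r|\partial_\nu y|+O(r^2)$,
$$
r_j^{-3/2}\int_0^\tau\!\!\int_{D_j}|y||\phi_j|\,dxdt\to\int_0^\tau\!\!\int_{\partial\Omega}|\partial_\nu y|\int_{1/2}^1\rho\,U_0\,d\rho\,dS\,dt.
$$
The lemma follows with $\gamma=1_{\{t<\tau\}}\int_{1/2}^1\rho\,U_0\,d\rho$. ∎

**Proof of Lemma 5.1.** All profiles are now independent of $t$. We take the chart and the collar so small that their product lies in $W$.

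**Step 1.** Choose real bump functions $\alpha_1(z_1)$ and $\alpha_2(z')$, with $\alpha_1=1$ on some interval $[-\ell,\ell]$ and $\alpha_2\not\equiv0$. If $n=2$, take $\alpha_2=1$. Let $\vartheta(z)\ge0$ be a cutoff in the chart equal to $1$ on $\operatorname{supp}(\alpha_1\alpha_2)$, and let $0\le\beta\in C_c^\infty(0,1)$ be nonzero. For $M\ge1$, put
$$
\alpha=\frac{\alpha_1\alpha_2}{\cosh Mz_1},\qquad U_0=\frac{\alpha E}{\mathcal J},\qquad p(z,\rho)=\frac{\vartheta(z)\beta(\rho)}{\int\beta E^2d\rho},
$$
and
$$
a_\lambda=4M\lambda\,p(z,\lambda^{2/3}r)\big(1+\tanh(Mz_1)\sin2\Theta\big).
$$
This potential has the required sign, support and size, with $C_0=8M\sup p$. Since $2\sin2\Theta\cos\Theta=\sin\Theta+\sin3\Theta$,
$$
a_\lambda\operatorname{Re}(e^{i\Theta}U_0^\lambda)=\lambda\operatorname{Re}\Big[\big(4M-2iM\tanh Mz_1\big)e^{i\Theta}-2iM\tanh(Mz_1)e^{3i\Theta}\Big](pU_0)^\lambda.\tag{6.3}
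$$

**Step 2.** By (6.1) and (6.3), the coefficient of $\lambda e^{i\Theta}$ is
$$
G=-(4M+i\mathcal T)U_0+(4M-2iM\tanh Mz_1)\,pU_0.
$$
We have $\int pE^2d\rho=1$ on $\operatorname{supp}\alpha$. Thus (6.2) gives
$$
g:=\int GE\,d\rho=-\frac{2i}{\mathcal J}\big(\partial_1\alpha+M\tanh(Mz_1)\,\alpha\big)=-\frac{2i\,\alpha_1'\alpha_2}{\mathcal J\cosh Mz_1}.
$$
In particular, $|g|\le Ce^{-M\ell}$, with $C$ independent of $M$.

Solve $\mathcal LU_1=gE-G$, set $U_3=\frac{iM}4\tanh(Mz_1)\,pU_0$, and define
$$
v=\operatorname{Re}\Big(e^{i\Theta}(U_0+\lambda^{-1/3}U_1)^\lambda+\lambda^{-1}e^{3i\Theta}U_3^\lambda\Big).
$$
This function is smooth, is supported in $W$, and vanishes on $\partial\Omega$. Its last term cancels the third harmonic in (6.3), because
$$
(-\Delta-\lambda^2)(e^{3i\Theta}U_3^\lambda)=8\lambda^2e^{3i\Theta}U_3^\lambda+O(\lambda^{4/3}).
$$
The products of $a_\lambda$ with the two correctors are $O(\lambda^{2/3})$. Hence
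$$
(-\Delta+a_\lambda-\lambda^2)v=\lambda\operatorname{Re}\big(e^{i\Theta}(gE)^\lambda\big)+O(\lambda^{2/3}).
$$

**Step 3.** As $\lambda\to\infty$, $\|v\|^2\to\frac12\int\alpha^2dz\ge c/M$. Therefore
$$
\limsup_{\lambda\to\infty}\frac{\|(-\Delta+a_\lambda-\lambda^2)v\|}{\lambda\|v\|}\le CM^{1/2}e^{-M\ell},
$$
with $C$ independent of $M$. Fix $M$ so that the right side is less than $\varepsilon$, and take $v_\lambda=v/\|v\|$. ∎
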